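# How Much Overlap Does It Take to Average Equilibria of Prediction Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction games can be parallelized by solving the game on batches of the data and averaging the results, but the average has been observed to lie farther from equilibrium than the local solutions. We ask whether more data, more overlap between batches, or a better local algorithm can repair this. Let each of $k\ge2$ nodes receive a random fraction $\beta$ of the sample and run the same, otherwise arbitrary, program. For the weakly regularized logistic game, we prove that the best achievable worst-case Nikaido-Isoda gap does not vanish as the sample grows. Up to constant factors, it settles at $\min\{1,\sqrt{(1-\beta)/(\beta\log k)}\}$. A shared random seed with $M$ values divides this order by $M$.

## 1 Introduction

A spam filter changes the behavior of the senders whom it is meant to stop. Prediction games describe this situation by giving the learner and a data generator separate cost functions, and training then means finding a Nash equilibrium [3]. Großhans and Scheffer [8] parallelize this search for a generator that transforms instances linearly. Each of $k$ nodes solves the game on a batch, and the parameters are averaged. They recommend overlapping batches, and test fractions of up to $1/\sqrt k$ of the data per node. In their experiments, averaging increases the Nikaido-Isoda gap, and the advantage over logistic regression disappears.

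We ask how much overlap would suffice if data were unlimited and the nodes could compute anything. With a fraction $\beta$ of the data per node and a shared seed that takes $M$ values, the best worst-case gap turns out to have order

$$\frac1M\min\left\{1,\sqrt{\frac{1-\beta}{\beta\log k}}\right\}.\tag{1}$$

Without a seed, the gap is therefore small only if every node holds much more than a fraction $1/\log k$ of all data. For $\beta\le1/\sqrt k$, it stays above a constant that does not depend on $k$. A single node, by contrast, can drive the gap to zero.

For convex learning, one-shot averaging has well-known guarantees [10,16,17]. Lower bounds are known for averaged empirical minimizers [13] and for messages of limited length [12], and averaging can increase the maximal risk in isotonic regression [2]. All of these errors vanish as the batches grow. By Jensen's inequality, an average of consistent estimators is consistent for any convex criterion. The Nikaido-Isoda gap is not convex, and our lower bound holds at arbitrarily large batch sizes for every local program. Federated methods for games [15] use many rounds and monotonicity-type assumptions, so they do not cover this setting.

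Several of our ideas have precedents. Bühlmann and Yu [4] show that averaging over subsamples smooths a hard decision. Mossel and O'Donnell [11] study agreement among parties who see noisy copies of the same data. Topological obstructions to agreement, and shared random thresholds as a remedy, appear in work on replicable learning [5,6,9]. We remove Gaussian noise by adding imaginary noise, following Stefanski [14], and logarithmic rates are familiar from Gaussian deconvolution [7]. Bisection along a path of candidate equilibria has been used for rank-one bimatrix games [1].

Section 2 defines the game and the averaging schemes. Section 3 proves the lower bound in Equation 1, Section 4 constructs a scheme that attains it, and Section 5 concludes.

## 2 Problem Setting and Averaging Model

Let $P$ be a distribution of instances $x\in\mathbb R^m$ with $\|x\|\le1$ and labels $y\in\{-1,+1\}$. The learner chooses $w\in\mathbb R^m$. The generator chooses $A\in\mathbb R^{m\times m}$, which moves $x$ to $x+Ax$ [8]. We write $u=(w,A)$ and use Euclidean and Frobenius norms. With the logistic losses of [3], the risks and costs are

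$$F(v)=\mathbb E\log(1+e^{-yv^{\mathsf T}x}),\qquad G(v)=\mathbb E\log(1+e^{v^{\mathsf T}x}),$$

$$\theta_f(u)=F((I+A)^{\mathsf T}w)+\tfrac{\rho_f}2\|w\|^2,\qquad \theta_g(u)=G((I+A)^{\mathsf T}w)+\tfrac{\rho_g}2\|A\|^2 .$$

The gradients of $F$ and $G$ are bounded by $1$ and are $\frac14$-Lipschitz. Moreover, $G(v)-F(v)=\mu^{\mathsf T}v$ with $\mu=\mathbb E[x\mathbf 1_{y=1}]$. If $p$ and $q$ are the gradients of $F$ and $G$ at $(I+A)^{\mathsf T}w$, then

$$\nabla_w\theta_f=(I+A)p+\rho_fw,\qquad \nabla_A\theta_g=wq^{\mathsf T}+\rho_gA.\tag{2}$$

The *Nikaido-Isoda gap*

$$V_P(u)=\theta_f(u)-\min_{w'}\theta_f(w',A)+\theta_g(u)-\min_{A'}\theta_g(w,A')$$

vanishes exactly at equilibria. Throughout, $c$ and $C$ denote positive constants that depend only on $\rho_f$ and $\rho_g$.

**Assumption 1.** *An averaging scheme with $k\ge2$ nodes processes $N$ independent draws from $P$ as follows.*

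1. *The batches are either disjoint and of size $\lfloor N/k\rfloor$, or overlapping. Overlapping batches are independent, uniformly random subsets of size $\lfloor\beta N\rfloor$, where $0<\beta<1$.*
2. *All nodes see one seed, which is uniform on $\{1,\dots,M\}$ and independent of the sample and the batches. The case $M=1$ means no shared randomness.*
3. *All nodes run the same measurable program. It maps the batch (as a multiset), the seed and private randomness to a pair $u_j$. The result is $\bar u=\frac1k\sum_ju_j$.*

The program may depend on all parameters other than $P$, and its outputs need not be bounded or be local equilibria. Some symmetry between the nodes has to be assumed. Otherwise, one node could return $k$ times its solution while the others return zero. We study

$$\mathcal V_N=\inf_{\text{programs}}\ \sup_P\ \mathbb E\,V_P(\bar u)$$

as $N\to\infty$, with $m,k,\beta,M$ fixed. For overlapping batches, let

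$$\tau=\sqrt{(1-\beta)/\beta},\qquad \Delta=\min\{1,\tau/\sqrt{\log k}\}.$$

For disjoint batches, let $\Delta=1$.

## 3 Analysis of Averaged Equilibrium Points

The uniqueness condition of [8] holds for every $P$ when $\rho_f\rho_g>1$. Our lower bound concerns weaker regularization.

**Assumption 2.** *The regularization parameters satisfy $\rho_f\le1/500$ and $\rho_g\le1$.*

We exhibit a family of games in which every choice of equilibrium has to jump somewhere. We then show that an average cannot jump quickly.

### 3.1 A Family with Multiple Equilibrium Points

Under $P_t$, every instance equals $x_0e_1$, where $x_0=\sqrt{500\rho_f}$, and its label is $+1$ with probability $t$. We write $t=\frac12+\rho_g\vartheta$ and restrict $t$ to the interval $T$ given by $0.01\le\vartheta\le0.3$. Define the affine map $\pi(u)=(a,b)=(x_0w_1,\,1+A_{11})$ and the sets of approximate equilibria

$$E_t=\{\pi(u): V_{P_{t'}}(u)\le\eta\ \text{ for some }t'\in T\text{ with }|t'-t|\le\eta\}.$$

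**Lemma 1.** *Under Assumption 2, there are $\delta\in(0,\frac1{20}]$ and $\eta>0$, depending only on $\rho_f,\rho_g$, such that the following hold for all $t\in T$ and $(a,b)\in E_t$.*

1. *We have $0<b<1$. If $\vartheta\le0.04$, then $b>0.4$. If $\vartheta\ge0.17$, then $b<0.1$.*
2. *If $\vartheta\le0.095$, then $|b-0.4|>20\delta$. If $\vartheta\ge0.085$, then $|b-0.1|>20\delta$.*
3. *If $Y,\ Y+D,\ Y+D',\ Y+D+D'\in E_t$, then $\min\{\|D\|,\|D'\|\}<\delta$.*

*Proof.* We first treat exact equilibria, that is, $\eta=0$. Equation 2 gives $A=-wq^{\mathsf T}/\rho_g$ and

$$p+(\rho_f-p^{\mathsf T}q/\rho_g)\,w=0.$$

The coefficient of $w$ is nonzero, since otherwise $p=0$ and the coefficient would equal $\rho_f$. Hence $w$ is a multiple of $e_1$. With $z=ab$ and $\sigma(z)=1/(1+e^{-z})$, the equilibrium conditions become

$$a=500\,b\,(t-\sigma(z)),\qquad \rho_g(1-b)=a\,\sigma(z).\tag{3}$$

They exclude $b=0$. Since $t>\frac12$, the equation $z=500b^2(t-\sigma(z))$ forces $z>0$. Then $\rho_gb(1-b)=z\sigma(z)$ gives $0<b<1$ and $z\le\frac12$. On this range, $1/\sigma(z)\in[1.6,2]$ and $\kappa=(\sigma(z)-\frac12)/z\in[0.24,0.25]$. Solving Equation 3 for $t$ yields

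$$\vartheta=\frac{1-b}{\sigma(z)}\Big(\kappa b+\frac1{500\,b}\Big).$$

It follows that

- $\vartheta\ge0.042$ for $b\le0.4$, and $\vartheta\ge0.096$ for $b=0.4$;
- $\vartheta\le0.165$ for $b\ge0.1$, and $\vartheta\le0.081$ for $b=0.1$.

This proves claim 1. The solutions $(t,a,b)$ of Equation 3 with $t\in T$ form a compact set, so claim 2 holds for some $\delta$.

Equation 3 also gives $a^2/500=tab-\rho_gb(1-b)$. As $b>0$, this means

$$2\rho_gb=\rho_g-ta+\sqrt{(\rho_g-ta)^2+\rho_ga^2/125}.$$

The square root is the Euclidean norm along a line that misses the origin, so the right-hand side is strictly convex in $a$. The graph of a strictly convex function contains no four points $Y,Y+D,Y+D',Y+D+D'$ with $D,D'\ne0$. This proves claim 3.

We now pass to $\eta>0$. The gap is continuous in $(t,u)$. Comparison with the deviations $w'=0$ and $A'=0$ shows that its sublevel sets are bounded, uniformly in $t$. Counterexamples with $\eta\to0$ would therefore have a subsequence that converges to a counterexample with $\eta=0$.

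Finally, $\eta$ can be chosen independently of $m$. Setting all columns of $A$ but the first to zero does not increase the gap. An orthogonal change of coordinates that fixes $e_1$ then puts $w$ and $Ae_1$ into the first three coordinates. Restricting the deviations to these coordinates does not increase the gap either. None of these steps changes $\pi(u)$, so it suffices to consider $m\le3$. ∎

### 3.2 A Lower Bound for All Programs

The next lemma shows that an average which usually lies in $E_t$ cannot randomize between equilibria. It must concentrate at one place, which can be read off from a single node. Let $S(b)=k\sin(b/k)$. On $[0,1]$, the slope of $S$ exceeds $0.87$.

**Lemma 2.** *Let $Y_j=(a_j,b_j)$, $j=1,\dots,k$, be independent and identically distributed, and suppose that their average satisfies $\Pr(\bar Y\notin E_t)\le\delta^2/100$. Then $|\mathbb E\,S(b_1)-S(b^*)|\le10\delta$ for some $(a^*,b^*)\in E_t$.*

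*Proof.* Let $Y'_j$ be independent copies, and take two disjoint groups of $l\le k/2$ indices each. Replacing neither group, either one, or both by their copies gives four averages, each distributed as $\bar Y$. They form a parallelogram whose two sides are independent and distributed as $D_l=\frac1k\sum_{j\le l}(Y'_j-Y_j)$. By Lemma 1(3),

$$\Pr(\|D_l\|\ge\delta)^2\le4\delta^2/100.$$

The $k$ indices split into at most three groups of size at most $k/2$. Hence $\Pr(\|\bar Y-\bar Y'\|\ge3\delta)\le3\delta/5$. Since $\Pr(\bar Y'\in E_t)>3/5$, some $(a^*,b^*)\in E_t$ satisfies $\Pr(|\bar b-b^*|\ge3\delta)\le\delta$.

Let $\psi(\lambda)=\mathbb E\,e^{\mathrm i\lambda b_1/k}$. For $0\le\lambda\le1$,

$$\psi(\lambda)^k=\mathbb E\,e^{\mathrm i\lambda\bar b}=e^{\mathrm i\lambda b^*}(1+\epsilon(\lambda)),\qquad|\epsilon(\lambda)|\le5\delta.$$

Continuity and $\psi(0)=1$ imply $\psi(1)=e^{\mathrm ib^*/k}(1+\epsilon(1))^{1/k}$, with the principal root. The binomial series gives $k|\psi(1)-e^{\mathrm ib^*/k}|\le-\log(1-5\delta)\le10\delta$. Taking imaginary parts proves the claim. ∎

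Subsampling will act as a Gaussian convolution. The following lemma limits the slope of the result.

**Lemma 3.** *Let $K\ge2$, $|\varphi|\le K$, and $\Gamma(x)=\mathbb E\,\varphi(x+\tau Z)$ for a standard normal $Z$. Put $L=\tau\sqrt{\log K}$ and $\Omega=\sqrt{\log K}/\tau$. If $B\ge1$ and $|\Gamma|\le B$ on $[x-L,x+L]$, then $|\Gamma'(x)|\le15B\Omega$.*

*Proof.* By scaling, assume $\tau=1$. In terms of Hermite polynomials, $\Gamma^{(j)}(x)=\mathbb E[\varphi(x+Z)\mathrm{He}_j(Z)]$, so $|\Gamma^{(j)}|\le K\sqrt{j!}$. Let $d=\lceil e^2\log K\rceil$. On $[x-L,x+L]$, the Taylor polynomial of degree $d-1$ at $x$ has error at most

$$KL^d/\sqrt{d!}\le K(eL^2/d)^{d/2}\le Ke^{-d/2}\le1.$$

It is therefore bounded by $2B$ on this interval. By Bernstein's inequality, its derivative at the center is at most $2B(d-1)/L\le15B\sqrt{\log K}$ in absolute value. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $N$ and every program, there is a $t\in T$ with*

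$$\Pr\big(V_{P_t}(\bar u)>\eta\big)\ge c\,\Delta/M.$$

*Hence $\liminf_N\mathcal V_N\ge c\Delta/M$. If the batches overlap and each node returns an equilibrium of its own batch, then $\Delta$ can be replaced by $\min\{1,\tau\}$.*

The last statement applies to the local solvers of [8], whichever equilibrium they select. For them, the bound does not improve with the number of nodes.

*Proof.* By conditioning on one value of the seed, we may assume $M=1$. Let $Y_j=\pi(u_j)$ and $\gamma=\mathbb E\,S(b_1)$. Call a pair of $t$ and a law of $Y_1$ *good* if it satisfies the hypothesis of Lemma 2, and *bad* otherwise. By Lemmas 1 and 2, a good pair has $|\gamma|\le\frac32$ and

$$\gamma>S(0.4)\ \text{ if }\vartheta\le0.04,\qquad \gamma<S(0.1)\ \text{ if }\vartheta\ge0.17,\tag{4}$$

$$|\gamma-S(0.4)|>7\delta\ \text{ if }\vartheta\le0.095,\qquad|\gamma-S(0.1)|>7\delta\ \text{ if }\vartheta\ge0.085.\tag{5}$$

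*Disjoint batches.* Under $P_t$, the $Y_j$ are independent and identically distributed, and $\gamma$ is a polynomial in $t$. Suppose that every $t$ is good. Starting from $\vartheta=0.03$, Equations 4 and 5 and continuity give $\gamma>S(0.4)$ at $\vartheta=0.09$. Starting from $\vartheta=0.2$, they give $\gamma<S(0.1)$ at the same point. This is a contradiction. So some $t$ is bad, and it satisfies $\Pr(V_{P_t}(\bar u)>\eta)>\delta^2/100$.

*Overlapping batches.* Given the number $\nu$ of positive labels in the whole sample, the $Y_j$ are independent and identically distributed, with a law that does not depend on $t$. Call $\nu$ good or bad by pairing this law with $\nu/N$, and write $\gamma(\nu)$ accordingly. Let $K\ge2$ bound $|S(b_1)|$; the choice $K=k$ always works. Take $L$ and $\Omega$ from Lemma 3.

It suffices to find an interval of bad counts of length $c\sqrt N\min\{1,1/\Omega\}$. Indeed, let $Nt$ be its midpoint. By the central limit theorem, $\nu$ falls into the interval with probability at least $c\min\{1,1/\Omega\}$ under $P_t$. For such $\nu$ and large $N$, we have $|\nu/N-t|\le\eta$. The event $\bar Y\notin E_{\nu/N}$, whose conditional probability exceeds $\delta^2/100$, then implies $V_{P_t}(\bar u)>\eta$.

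We may assume that there are good counts within $\sqrt N$ of the counts that correspond to $\vartheta=0.03$ and $\vartheta=0.2$, since otherwise we are done. By Equation 4, the sequence $\gamma(\nu)$ crosses $S(0.4)$ before $\vartheta=0.09$, or it crosses $S(0.1)$ after that point. Let it cross the level $S^*$ in question between $\nu_0$ and $\nu_0+1$. For large $N$, a count within $O(\sqrt N)$ of $\nu_0$ is bad whenever

$$|\gamma(\nu)-S^*|\le7\delta\qquad\text{or}\qquad|\gamma(\nu)|>\tfrac32.\tag{6}$$

Put $t_0=\nu_0/N$, and standardize a label frequency $f$ as $\sqrt N(f-t_0)/\sqrt{t_0(1-t_0)}$. Let $x$ be the standardized frequency of the sample. The count in a batch is hypergeometric. Spread each atom of the standardized batch frequency uniformly over its lattice cell. By Stirling's formula and Scheffé's lemma, the resulting law approaches $\mathcal N(x,\tau^2)$ in total variation, uniformly for bounded $x$ and $t_0\in T$.

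The expectation of $S(b_1)$ given the batch count defines a step function $\varphi$ on these cells, with $|\varphi|\le K$. Therefore

$$\gamma(\nu)=\Gamma(x)+o(1),$$

uniformly over programs and bounded $x$. Since $\Gamma$ is $K/\tau$-Lipschitz, $\Gamma(0)=S^*+o(1)$. We distinguish two cases.

Suppose that $|\Gamma|\le4$ on $[-2L,2L]$. Lemma 3 gives $|\Gamma'|\le60\Omega$ on $[-L,L]$. All counts with $|x|\le\delta/(60\Omega)$ then satisfy the first condition in Equation 6.

Otherwise, start at a point of $[-2L,2L]$ with $|\Gamma|>4$. As long as there is a point within distance $2L$ at which $|\Gamma|$ is more than twice as large, move there. After at most $\log_2K$ moves, we reach a point $x^*$ with $B=|\Gamma(x^*)|>4$ and $|\Gamma|\le2B$ within distance $2L$. By Lemma 3, $|\Gamma|\ge B/2>2$ for $|x-x^*|\le1/(60\Omega)$. All these counts satisfy the second condition in Equation 6.

Both cases give the required interval, and $K=k$ yields the first claim. At a local equilibrium, $\|w\|^2\le2\log2/\rho_f$ and $\|A\|\le\|w\|/\rho_g$. In that case we may take $K=C$, which yields the last claim. ∎

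## 4 Finding Averages with the Optimal Gap

We now match Theorem 1 for all distributions. We locate an equilibrium by bisection, so that disagreement between the nodes in a late step costs little. We then smooth the bisection in a way that allows each node to correct for its subsampling noise.

### 4.1 A Path through an Equilibrium Point

**Lemma 4.** *There are a constant $r_{\max}$, pairs $u(P,r)$ and numbers $h(P,r)$, for $0\le r\le r_{\max}$, with the following properties. Both maps are bounded by $C$ and $C$-Lipschitz in $r$. They are continuous in $P$ on the distributions over any fixed finite set. We have $h(P,0)\le0\le h(P,r_{\max})$. If $P$ arises from $P^\circ$ by moving each instance by at most $\varepsilon$, then for all $u'$ and $r$,*

$$V_{P^\circ}(u')\le C\big(\varepsilon^2+h(P,r)^2+\|u'-u(P,r)\|^2\big).\tag{7}$$

*Proof.* Put $\lambda_0=\rho_f\rho_g/(1+\rho_g)$, $r_{\max}=2/\lambda_0$ and $s=r^2/\rho_g$. For given $w$, let $v$ solve $v+s\nabla G(v)=w$, and set $p=\nabla F(v)$ and $q=\nabla G(v)$. The solution $v$ is $1$-Lipschitz in $w$ and in $s$. As a function of $w$, the vector $q$ is the gradient of the Moreau envelope $G_s$. Hence $p=q-\mu$ is the $\frac14$-Lipschitz gradient of a convex function. Define

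$$w=\arg\min_{\|w\|\le r}\ G_s(w)-\mu^{\mathsf T}w+\tfrac{\lambda_0}2\|w\|^2,\qquad A=-wq^{\mathsf T}/\rho_g,$$

$$u(P,r)=(w,A),\qquad \Lambda=\rho_f-p^{\mathsf T}q/\rho_g,\qquad h(P,r)=\Lambda r-\|p\|.$$

The minimizer is the fixed point of $w\mapsto\Pi_r((w-p)/(1+\lambda_0))$, where $\Pi_r$ projects onto the ball of radius $r$. This map contracts by the factor $1/(1+\lambda_0)$, is $C$-Lipschitz in $r$, and is continuous in $P$. The regularity claims follow.

Clearly $h(P,0)\le0$. For $r>0$, optimality gives $p=-\lambda w$ with $\lambda\ge\lambda_0$, and $\lambda=\lambda_0$ if $\|w\|<r$. By convexity,

$$q^{\mathsf T}w\ge q^{\mathsf T}v\ge G(v)-G(0)\ge-1.$$

So if $\|w\|<r$, then

$$\Lambda\ge\rho_f-\lambda_0/\rho_g=\lambda_0,\qquad h\ge\lambda_0(r-\|w\|)>0.\tag{8}$$

This case applies at $r_{\max}$, because $\|w\|\le\|p\|/\lambda_0\le1/\lambda_0$.

Let $R_P$ be the joint norm of the two gradients in Equation 2. If $\|w\|=r$, then $(I+A)^{\mathsf T}w=v$, and $R_P(w,A)=\|p+\Lambda w\|=|h|$. If $\|w\|<r$, then Equation 8 gives $\|(I+A)^{\mathsf T}w-v\|\le Ch$ and $\|p+\Lambda w\|=(\Lambda-\lambda_0)\|w\|\le h$. In both cases, $R_P(w,A)\le C|h|$.

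Passing from $P$ to $P^\circ$ changes this quantity by at most $C\varepsilon$. The gradients are Lipschitz on bounded sets and grow at most linearly, so

$$R_{P^\circ}(u')\le C\big(\varepsilon+|h|+\|u'-u(P,r)\|\big).$$

Each cost is strongly convex in its player's action. Thus $V_{P^\circ}\le CR_{P^\circ}^2$, which proves Equation 7. ∎

### 4.2 Bisection with Shared Thresholds

Fix $\varepsilon>0$. The nodes round all instances to a fixed finite $\varepsilon$-net of the unit ball, so the rounded distribution $P$ lies in a finite-dimensional simplex. Consider the bisection tree of $[0,r_{\max}]$ with a depth $D$ that satisfies $2^{-D}\le\varepsilon$. We write $r_\alpha$ for the midpoint of the interval at vertex $\alpha$, and $|\alpha|$ for its depth.

For each inner vertex $\alpha$, choose a polynomial on the simplex that is within $\varepsilon/2$ of $h(\cdot,r_\alpha)$. By Sard's theorem, there are $M$ distinct numbers in $[-\varepsilon/2,\varepsilon/2]$ that are regular values of this polynomial on the relative interior of every face. The seed selects one of them, and we subtract it to obtain the *test* $h_\alpha$.

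Call $\alpha$ *tied* at $P$ if $h_\alpha(P)=0$. Let $s_\alpha(P)^2$ be the variance of the partial derivative $\partial_jh_\alpha(P)$ when the coordinate $j$ is drawn from $P$. This variance vanishes only if $P$ is a critical point of $h_\alpha$ on its face. Therefore:

> (∗) For every $P$, each vertex is tied for at most one seed, and a tied vertex has $s_\alpha(P)>0$.

Bisection moves to the left child if $h_\alpha>0$, and to the right child otherwise. Call a leaf $l$ *admissible* for $P$ if its path follows this rule at all vertices that are not tied. Then $h\le\varepsilon$ at the left end of its interval and $h\ge-\varepsilon$ at the right end. Consequently,

$$|h(P,r_l)|\le C\varepsilon\quad\text{for every admissible leaf }l.\tag{9}$$

The *plain program* runs bisection on the empirical distribution $\hat P$ of its rounded batch and returns $u(\hat P,r_l)$.

### 4.3 Smoothed Bisection

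We replace each decision by the entire function

$$H(z)=\frac12+\int_0^z\frac{1-\cos s}{\pi s^2}\,\mathrm ds.$$

On the real line, $H$ is the distribution function of the Fejér kernel, and $H(z)+H(-z)=1$ everywhere. For real $x$ and complex $z,\zeta$,

$$|H(z)|+|H(-z)|\le e^{|\operatorname{Im}z|},\qquad |H(-|x|+\zeta)|\le\frac{Ce^{2|\zeta|}}{1+|x|}.\tag{10}$$

To see this, note that $H'(z)=\frac1{2\pi}\int_{-1}^1(1-|\lambda|)e^{\mathrm i\lambda z}\mathrm d\lambda$. The two formulas for $H'$ give $|H'(z)|\le e^{|\operatorname{Im}z|}\min\{\frac1{2\pi},|z|^{-2}\}$. Integrating vertically from the real axis proves the first bound. For $|\zeta|\le|x|/2$, the second follows by integrating from $-\infty$ and then vertically. For $|\zeta|>|x|/2$, it follows from the first, since $1+|x|\le2e^{|\zeta|}$.

From now on, let $\Omega=\sqrt{\log k}/(16\tau)$ and $\Omega_d=(3/4)^d\,\Omega$. Given a vector $z=(z_\alpha)$, assign the weights $H(\Omega_{|\alpha|}z_\alpha)$ and $H(-\Omega_{|\alpha|}z_\alpha)$ to the left and right edges below $\alpha$. Entries $\pm\infty$ give the weights $0$ and $1$. Let $W_l(z)$ be the product of the weights above leaf $l$, and define

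$$\Psi_P(z)=\sum_lW_l(z)\,u(P,r_l),\qquad \|\zeta\|_*=\sum_{d<D}(3/4)^d\max_{|\alpha|=d}|\zeta_\alpha|.$$

**Lemma 5.** *Let $x$ have entries in $[-\infty,\infty]$, and let its signs select the path $\alpha_0,\dots,\alpha_{D-1}$ to the leaf $l(x)$. For every complex vector $\zeta$,*

$$\|\Psi_P(x+\zeta)-u(P,r_{l(x)})\|\le Ce^{2\Omega\|\zeta\|_*}Q(x),\qquad Q(x)=\sum_{d<D}\frac{2^{-d}}{1+\Omega_d|x_{\alpha_d}|}.$$

*If $\zeta$ is a real centered Gaussian vector with variances at most $1$, then $\mathbb E\,e^{\lambda\|\zeta\|_*}\le16e^{8\lambda^2}$ for all $\lambda\ge0$.*

*Proof.* The weights $W_l$ sum to $1$. Consider the leaves that branch off the selected path at depth $d$. By Lemma 4, their values are within $C2^{-d}$ of $u(P,r_{l(x)})$. Apply the second bound of Equation 10 at depth $d$ and the first at all other depths. This bounds their total absolute weight by $Ce^{2\Omega\|\zeta\|_*}/(1+\Omega_d|x_{\alpha_d}|)$. Summing over $d$ proves the first claim.

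For the second, put $\omega_d=\frac14(3/4)^d$, so that $\sum\omega_d\le1$ and $\sum(d+1)\omega_d\le4$. Hölder's inequality gives

$$\mathbb E\,e^{\lambda\|\zeta\|_*}\le\prod_d\Big(\mathbb E\max_{|\alpha|=d}e^{4\lambda|\zeta_\alpha|}\Big)^{\omega_d}\le\prod_d\big(2^{d+1}e^{8\lambda^2}\big)^{\omega_d}\le16e^{8\lambda^2}.\qquad∎$$

Write $\Sigma(P)=\operatorname{diag}(P)-PP^{\mathsf T}$. The *corrected program* sets

$$z_\alpha=\frac{\sqrt N\,h_\alpha(\hat P)}{s_\alpha(\hat P)+1/N},\qquad \zeta_\alpha=\frac{\nabla h_\alpha(\hat P)^{\mathsf T}\Xi}{s_\alpha(\hat P)+1/N},\qquad\Xi\sim\mathcal N(0,\Sigma(\hat P)),$$

and returns $\mathbb E_\Xi\,\Psi_{\hat P}(z+\mathrm i\tau\zeta)$. This output is real by the symmetry of $\Xi$. By Equation 10 and Lemma 5, it is bounded uniformly in $N$ and in the batch.

**Theorem 2.** *Under Assumption 1, for all $\rho_f,\rho_g>0$, we have $\limsup_N\mathcal V_N\le C\Delta/M$.*

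Under Assumption 2, Theorems 1 and 2 together establish Equation 1, with constants that do not depend on $m$, $k$, $\beta$ or $M$.

*Proof.* Fix $\varepsilon$ and one of the two programs. Choose sample sizes and distributions along which the expected gap approaches its worst-case limit superior. After passing to a subsequence, the rounded distributions $P_N$ converge to some $P$. We may also assume that $\sqrt Nh_\alpha(P_N)$ converges in $[-\infty,\infty]$ for every vertex and seed. By Equations 7 and 9, the limit superior is at most

$$C\varepsilon^2+C\limsup_N\ \mathbb E\min_{l\text{ admissible for }P}\|\bar u-u(P,r_l)\|^2.\tag{11}$$

Since $\varepsilon$ is arbitrary, it suffices to bound the second term by $C\Delta/M$.

*The plain program.* With probability tending to one, all nodes reach admissible leaves. If the path of $P$ meets no tied vertex, only one leaf is admissible. If it first meets one at depth $d$, then the values of all admissible leaves are within $C2^{-d}$ of each other. By (∗), some vertex of depth $d$ is tied with probability at most $2^d/M$ over the seed. The second term in Equation 11 is thus at most

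$$C\sum_d4^{-d}\,2^d/M\le C/M.$$

This settles the case $\Delta=1$, which includes disjoint batches.

*The corrected program.* Let $\tilde P$ be the empirical distribution of the whole rounded sample, and $\hat P_j$ that of batch $j$. By the multinomial central limit theorem, $\sqrt N(\tilde P-P_N)$ converges in law to $\mathcal N(0,\Sigma(P))$. Given the sample, the vectors $\sqrt N(\hat P_j-\tilde P)$ are independent. By the hypergeometric central limit theorem, they converge to $\mathcal N(0,\tau^2\Sigma(P))$.

Fix the seed. By the delta method and (∗), the vectors $z$ of the $k$ nodes converge jointly to $X+\tau\xi_j$, where:

- $X,\xi_1,\dots,\xi_k$ are independent, and the $\xi_j$ are identically distributed centered Gaussian vectors;
- at a tied vertex, $\xi_{j\alpha}$ has variance $1$, and $X_\alpha$ is either infinite or normal with variance $1$;
- at every other vertex, $X_\alpha$ is infinite with the sign of $h_\alpha(P)$, and we set $\xi_{j\alpha}=0$.

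In particular, the leaf $l(X)$ is admissible. By Equation 10 and dominated convergence, the outputs converge jointly in law to

$$U_j=\mathbb E_\zeta\,\Psi_P\big(X+\tau(\xi_j+\mathrm i\zeta)\big),$$

where $\zeta$ is an independent copy of $\xi_1$. The outputs are bounded, so the expectation in Equation 11 converges as well.

The law of $\xi_j+\mathrm i\zeta$ is invariant under multiplication by complex numbers of modulus one, and $\Psi_P$ is entire in the finite coordinates. The mean value property therefore gives $\mathbb E[U_j\mid X]=\Psi_P(X)$. Given $X$, the $U_j$ are independent. Writing $u^*=u(P,r_{l(X)})$ and applying Lemma 5, we obtain

$$\begin{aligned}\mathbb E\big[\|\bar U-u^*\|^2\mid X\big]&\le\|\Psi_P(X)-u^*\|^2+\tfrac1k\,\mathbb E\big[\|U_1-u^*\|^2\mid X\big]\\&\le C\,Q(X)^2\Big(1+\tfrac1k\,\mathbb E\,e^{4\Omega\tau(\|\xi_1\|_*+\|\zeta\|_*)}\Big)\le C\,Q(X)^2.\end{aligned}$$

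The last step holds because the exponential moment is at most $256e^{256\Omega^2\tau^2}=256k$.

It remains to bound $Q(X)$. The expectation of $(1+\Omega_d|X_\alpha|)^{-2}$ is at most $1/\Omega_d$ at a tied vertex of depth $d$, and zero at a vertex that is not tied. We sum over the $2^d$ vertices of depth $d$, average over the seed using (∗), and apply Minkowski's inequality:

$$\big(\mathbb E\,Q(X)^2\big)^{1/2}\le\sum_d2^{-d}\sqrt{\frac{2^d}{M\Omega_d}}=\frac1{\sqrt{M\Omega}}\sum_d(2/3)^{d/2}.$$

The second term in Equation 11 is therefore at most $C\tau/(M\sqrt{\log k})$. This settles the case $\Delta<1$. ∎

For a single node that runs the plain program, the second term in Equation 11 is zero. One node can thus make the worst-case gap vanish. Under Assumption 2, the average of two identical nodes cannot.

## 5 Conclusion

We have determined, up to constant factors, how close one round of parameter averaging can come to an equilibrium of the weakly regularized logistic prediction game when data are unlimited. Every rule for selecting an equilibrium has to jump somewhere, and near such a jump the nodes cannot agree on a side. Overlap reduces the resulting gap in proportion to $\sqrt{(1-\beta)/\beta}$. Additional nodes contribute a factor of at most order $\sqrt{\log k}$, and attaining this factor requires outputs that are not local equilibria. Shared randomness is far more effective: in Equation 1, one shared bit is worth at least as much as raising the number of nodes to the fourth power.

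These are worst-case statements. The hard distribution depends on the program and the sample size, and we do not claim that the email data of [8] lie near it. The corrected program shows that the lower bound is sharp, but its discretization is exponential in the dimension. Whether an efficient program attains the same order remains open.
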